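# A Short Proof of Strong Consistency for Recursive Identification of MIMO Wiener Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the two convergence theorems of Mu and Chen for multi-input multi-output (MIMO) Wiener systems. Their algorithms and assumptions are kept: Gaussian white input, a stable and identifiable linear part, a nondegenerate measurable nonlinearity $f$ of polynomial growth, and i.i.d. noise of finite variance. The estimates of the linear part converge almost surely at rate $o(k^{-\nu})$ for every $\nu<1/2$. For kernel widths $k^{-a}$ with $0<a<1/(2n+2)$, where $n$ is the output dimension, the estimate of $f(y)$ is strongly consistent if and only if the Gaussian local means of $f$ at $y$ tend to $f(y)$. This condition holds at all continuity points and is tacit in the original proof. Neither mixing theory nor general theorems on stochastic approximation are used.**

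***Index Terms*—Expanding truncations, kernel estimate, martingale, MIMO Wiener system, strong consistency.**

## I. Introduction

A Wiener system passes its input through a linear filter and then through a memoryless nonlinearity. The signal between the two blocks is not observed. With Gaussian input, the filter can nevertheless be recovered from input-output correlations [1]. The hidden signal can then be reconstructed and the nonlinearity estimated by regression.

Recursive methods of this kind for scalar systems were studied by Hu and Chen [2], and the analysis was simplified by Zhao and Chen [3] by means of Markov chains. Mu and Chen [4] treated MIMO systems. Their main results are a convergence rate for the linear part and strong consistency for the nonlinear part. Their proof, the simplest previously known to us, relies on:

- exponential α-mixing of the state process;
- a convergence theorem for mixing series [3];
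- the convergence and rate theorems for stochastic approximation with expanding truncations [5];
- an identifiability theorem [6].

For the nonlinear part, it also splits the error into four terms and examines them along convergent subsequences of the estimates.

In this note both theorems are proved without these ingredients. The proof rests on three observations.

1. Old inputs act on the present signal exactly as a small translation of the recent inputs would. One Cauchy–Schwarz estimate therefore bounds the memory of the system and leads to a convergence lemma for random series.
2. The kernel divided by $k$ is a bounded function times a square-summable sequence. The same lemma thus serves both parts of the system, with no estimates of higher moments of the kernel.
3. Every untruncated update is a convex combination. After a vanishing correction, the iterates stay in one ball, so the truncations must stop.

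One statement of [4] needs a correction. Theorem 2 there asserts consistency at every point for a merely measurable nonlinearity. This cannot hold, since the data do not detect a change of the function at one point. We prove the assertion at exactly those points where it is true, for a range of design parameters containing that of [4].

Section II describes the system and proves the lemma on series, and Section III recalls the algorithms. Sections IV and V treat the linear and nonlinear parts. Section VI, which is not needed for the two theorems, shows that the condition on the point is necessary. Section VII concludes, and the Appendix proves a rank lemma.

## II. System: Assumptions and a Probabilistic Property

Consider

$$A(z)v_k=B(z)u_k,\qquad z_k=f(v_k)+\varepsilon_k, \tag{1}$$

with input $u_k\in\mathbb R^m$, hidden signal $v_k\in\mathbb R^n$, and observation $z_k\in\mathbb R^n$. Here $A(z)=I+A_1z+\cdots+A_pz^p$ and $B(z)=B_1z+\cdots+B_qz^q$ are matrix polynomials in the backward shift, and $p,q\ge1$ are known. As in [4], the system is at rest before time $0$.

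We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $K$ for a constant that may change from line to line. The density of $\mathcal N(0,S)$ on $\mathbb R^n$ is $\varphi_S$, and $\varphi=\varphi_I$. The assumptions are those of [4].

**H1:** The $u_k$, $k\ge0$, are i.i.d. $\mathcal N(0,I)$, and the sequences $\{u_k\}$ and $\{\varepsilon_k\}$ are independent.

**H2:** $A(z)$ and $B(z)$ are left coprime, $[A_p,B_q]$ has full row rank, and $\det A(z)\ne0$ for $|z|\le1$.

**H3:** $f$ is Borel measurable, and $\|f(x)\|\le K(1+\|x\|)^d$ for some $d\ge0$.

**H4:** The $\varepsilon_k$ are i.i.d. with zero mean and finite second moment.

By H2, $H(z)=A^{-1}(z)B(z)=\sum_{j\ge1}H_jz^j$ with $\|H_j\|\le K\lambda^j$ for some $\lambda\in(0,1)$. Hence

$$v_k=\sum_{j=1}^kH_ju_{k-j}\sim\mathcal N(0,\Sigma_k),\qquad \Sigma_k=\sum_{j=1}^kH_jH_j^T=\Sigma+O(\lambda^{2k}), \tag{2}$$

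where $\Sigma=\sum_{j\ge1}H_jH_j^T$.

**H5:** $Q=E f(v)v^T$ is nonsingular, where $v\sim\mathcal N(0,\Sigma)$.

Since $\Sigma x=0$ implies $Qx=0$, H5 gives $\Sigma>0$. The data do not fix the coordinates of $v_k$. Replacing $v_k$ by $Q\Sigma^{-1}v_k$, and transforming $A$, $B$, $f$ accordingly, preserves the data and H1–H5 and yields $Q\Sigma^{-1}=I$. Following [4], we adopt this normalization throughout.

Put $H_j=0$ for $j\le0$, and define the block matrix

$$\Gamma=[H_{q+l-j}]_{1\le j\le p,\ 1\le l\le np}.$$

*Lemma 1:* Under H2, $\Gamma$ has full row rank.

This is proved in the Appendix. The next lemma takes the place of all mixing arguments.

*Lemma 2:* Assume H1 and H4. Let $\xi_k=\sum_{j=1}^kG_ju_{k-j}$, where the deterministic matrices $G_j$ satisfy $\|G_j\|\le K\lambda^j$ with $\lambda\in(0,1)$. Let $X_k=g_k(\xi_k,\varepsilon_k)$, where the Borel functions $g_k$ satisfy

$$\|g_k(x,e)\|\le K(1+\|x\|)^{d'}(1+\|e\|)$$

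with $K$ and $d'$ independent of $k$. Then $\sum_kc_k(X_k-EX_k)$ converges a.s. for every deterministic real sequence with $\sum_kc_k^2<\infty$.

*Proof:* We may take $X_k$ scalar. Put $Y_k=X_k-EX_k$ and $\mathcal F_k=\sigma(u_{j-1},\varepsilon_j:1\le j\le k)$. Then $Y_k$ is $\mathcal F_k$-measurable and $\sup_k\|Y_k\|_2<\infty$.

*Step 1.* We show that

$$\|E[Y_{k+l}\mid\mathcal F_k]\|_2\le K\lambda^l,\qquad k\ge1,\ l\ge0. \tag{3}$$

It suffices to treat $l$ beyond a threshold independent of $k$. The column spaces of $G^{(l)}=[G_1,\dots,G_l]$ increase with $l$, so they are constant from some $l=L$ on. For $l\ge L$, write

$$\xi_{k+l}=G^{(l)}U+\eta,\qquad \eta=\sum_{j=l+1}^{k+l}G_ju_{k+l-j},$$

where $U$ stacks $u_{k+l-1},\dots,u_k$. The pair $(U,\varepsilon_{k+l})$ is independent of $\mathcal F_k$, while $\eta$ is $\mathcal F_k$-measurable and lies in the column space of $G^{(L)}$. Apply the pseudoinverse of $G^{(L)}$ to $\eta$ and append zeros. This gives a centered Gaussian, $\mathcal F_k$-measurable vector $\beta$ with

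$$\xi_{k+l}=G^{(l)}(U+\beta),\qquad \tau:=E\|\beta\|^2\le K\lambda^{2l}.$$

Set $Z=g_{k+l}(G^{(l)}U,\varepsilon_{k+l})$, so that $EZ^2\le K$. For fixed $\beta$, translation by $\beta$ multiplies the standard Gaussian density by $\Lambda=\exp(\beta^TU-\|\beta\|^2/2)$, which has mean $1$ and variance $e^{\|\beta\|^2}-1$. By the Cauchy–Schwarz inequality,

$$\big|E[X_{k+l}\mid\mathcal F_k]-EZ\big|^2=\big|E[Z(\Lambda-1)\mid\mathcal F_k]\big|^2\le K\big(e^{\|\beta\|^2}-1\big).$$

Let $\tau_j$ be the eigenvalues of the covariance of $\beta$. Once $l$ is so large that $\tau\le1/4$,

$$Ee^{\|\beta\|^2}=\prod_j(1-2\tau_j)^{-1/2}\le(1-2\tau)^{-1/2}\le1+2\tau.$$

Thus $E[X_{k+l}\mid\mathcal F_k]$ is within $K\lambda^l$ of a constant in $L^2$. Its mean is the nearest constant, so (3) follows.

*Step 2.* By (3), $|EY_kY_{k+l}|\le K\lambda^l$, and therefore $\|\sum_{j=M}^Nc_jY_j\|_2^2\le K\sum_{j=M}^Nc_j^2$. So $S_k=\sum_{j\le k}c_jY_j$ has an $L^2$ limit $S$, measurable with respect to $\sigma(\bigcup_k\mathcal F_k)$. By Lévy's martingale convergence theorem [7], $E[S\mid\mathcal F_k]\to S$ a.s. The difference

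$$R_k=E[S\mid\mathcal F_k]-S_k=\sum_{l\ge1}c_{k+l}E[Y_{k+l}\mid\mathcal F_k]$$

satisfies

$$\sum_kER_k^2\le K\sum_k\Big(\sum_{l\ge1}\lambda^l|c_{k+l}|\Big)^2\le K\sum_{l\ge1}\lambda^l\sum_kc_{k+l}^2<\infty.$$

Hence $R_k\to0$ and $S_k\to S$ a.s. ■

*Remark 1:* Both devices are classical. The likelihood-ratio estimate in Step 1 is the one behind the Chapman–Robbins bound [8]. Step 2 is a martingale approximation in the manner of Gordin [9], and it reproves a special case of McLeish's theorem on mixingales [10].

## III. The Identification Algorithms

Both recursions of [4] have the following form. Given gains $\gamma_k$, vector or matrix data $\zeta_k$, radii $0\le M_j\to\infty$, and an arbitrary $\mu_1$, put

$$
\begin{aligned}
\mu_k^+&=(1-\gamma_k)\mu_k+\gamma_k\zeta_k,\\
\mu_{k+1}&=\mu_k^+\,I_{[\|\mu_k^+\|\le M_{\sigma_k}]},\qquad \sigma_k=\sum_{j=1}^{k-1}I_{[\|\mu_j^+\|>M_{\sigma_j}]}.
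\end{aligned}\tag{4}
$$

A step with $\|\mu_k^+\|>M_{\sigma_k}$ is called a truncation. Each recursion below may have its own radii.

### A. Estimation of the Linear Subsystem

The estimates are based on Bussgang's relation [1], in the quantitative form used in [4].

*Lemma 3:* Under H1–H5, $Ez_ku_{k-i}^T=H_i+O(\lambda^{2k})$ for each $i\ge1$.

*Proof:* For large $k$, the centered vector $u_{k-i}-H_i^T\Sigma_k^{-1}v_k$ is jointly Gaussian with $v_k$ and uncorrelated with it, hence independent of it. Therefore

$$Ez_ku_{k-i}^T=\Psi(\Sigma_k)H_i,\qquad \Psi(S)=\Big(\int f(x)x^T\varphi_S(x)\,dx\Big)S^{-1}.$$

For $S$ near $\Sigma$, both $\varphi_S(x)$ and its first derivatives in $S$ are bounded by $Ke^{-\|x\|^2/K}$. By H3, $\Psi$ is Lipschitz there. Now use (2) and $\Psi(\Sigma)=I$. ■

The estimate $H_{i,k}$ of $H_i$ is generated by (4) with

$$\gamma_k=1/k,\qquad \zeta_k=z_{k+1}u_{k+1-i}^T. \tag{5}$$

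Comparing coefficients in $A(z)H(z)=B(z)$ gives $[A_1,\dots,A_p]\Gamma=-[H_{q+1},\dots,H_{q+np}]$. With Lemma 1 and $A_0=I$, we obtain

$$[A_1,\dots,A_p]=-[H_{q+1},\dots,H_{q+np}]\Gamma^T(\Gamma\Gamma^T)^{-1},\qquad B_i=\sum_{j=0}^pA_jH_{i-j}. \tag{6}$$

The estimates $A_{j,k}$ and $B_{i,k}$ result from substituting the $H_{i,k}$ for the $H_i$ in (6). At times when the inverse does not exist, they may be assigned any values.

### B. Estimation of the Nonlinearity

Let $s=\max(p,q)$, extend the $A_j$ and $B_j$ by zeros, and set

$$C=\begin{pmatrix}-A_1&I&&\\ \vdots&&\ddots&\\ -A_{s-1}&&&I\\ -A_s&0&\cdots&0\end{pmatrix},\qquad D=\begin{pmatrix}B_1\\ \vdots\\ B_s\end{pmatrix}.$$

Then $v_k$ is the first block of the state defined by $x_{k+1}=Cx_k+Du_k$, $x_0=0$. Form $C_k$ and $D_k$ from the estimated coefficients. The estimate $\hat v_k$ is the first block of $\hat x_k$, where

$$\hat x_{k+1}=C_{k+1}\hat x_k+D_{k+1}u_k$$

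and $\hat x_0$ is arbitrary. Fix $y\in\mathbb R^n$, let $b_k=k^{-a}$, and put

$$w_k=b_k^{-n}\varphi\Big(\frac{v_k-y}{b_k}\Big),\qquad \hat w_k=b_k^{-n}\varphi\Big(\frac{\hat v_k-y}{b_k}\Big).$$

The estimate $\mu_k(y)$ of $f(y)$ is generated by (4) with

$$\gamma_k=\hat w_k/k,\qquad \zeta_k=z_k. \tag{7}$$

This is a truncated form of Révész's recursive regression estimate; see [11]. We require only

$$0<(n+1)a<1/2. \tag{8}$$

The choice in [4], namely radii $j^b$ with $a,b>0$ and $(n+2)a+b<1/2$, is a special case.

## IV. Consistency for the Linear Subsystem

We begin with a deterministic fact about (4). Its proof shifts the iterate by the tail of the noise series, a standard device that Lelong [12] also uses for truncated algorithms. In the present case, convexity does the rest.

*Lemma 4:* In (4), let $\gamma_k\in[0,1]$, and suppose that $\sum_k\gamma_k(\zeta_k-\theta_k)$ converges for some bounded sequence $\theta_k$. Then there are only finitely many truncations. If also $\sum_k\gamma_k=\infty$ and $\theta_k\to\theta$, then $\mu_k\to\theta$.

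*Proof:* Let $r_k=\sum_{j\ge k}\gamma_j(\zeta_j-\theta_j)$. Then $r_k\to0$ and

$$\mu_k^++r_{k+1}=(1-\gamma_k)(\mu_k+r_k)+\gamma_k(\theta_k+r_k). \tag{9}$$

Take a ball containing $\mu_1+r_1$, all $r_k$, and all $\theta_k+r_k$. If $\mu_k+r_k$ lies in the ball, then so does $\mu_k^++r_{k+1}$, by (9). So does $\mu_{k+1}+r_{k+1}$, which is either that point or $r_{k+1}$. By induction, $\{\mu_k^+\}$ is bounded. Infinitely many truncations would force $M_{\sigma_k}\to\infty$ and make $\{\mu_k^+\}$ unbounded. This proves the first claim.

For the second, fix $\delta>0$ and put $e_k=\|\mu_k+r_k-\theta\|$. For large $k$ there is no truncation and $\|\theta_k+r_k-\theta\|\le\delta$. Then (9) gives $e_{k+1}-\delta\le(1-\gamma_k)(e_k-\delta)$. Since $\sum_k\gamma_k=\infty$, we get $\limsup_k e_k\le\delta$. ■

*Theorem 1:* Assume H1–H5. For every $i\ge1$ and $\nu\in(0,1/2)$,

$$\|H_{i,k}-H_i\|=o(k^{-\nu})\quad\text{a.s.}$$

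*Proof:* The vector $\xi_k=[v_k^T,u_{k-i}^T]^T$ has the form required in Lemma 2, and $X_k=z_ku_{k-i}^T$ meets the growth condition by H3. With $\zeta_k=X_{k+1}$, Lemmas 2 and 3 show that

$$\sum_kk^{\nu-1}(\zeta_k-H_i)\quad\text{converges a.s. for each }\nu\in[0,1/2). \tag{10}$$

By the case $\nu=0$ and Lemma 4, the truncations stop. From then on,

$$k(H_{i,k+1}-H_i)=(k-1)(H_{i,k}-H_i)+(\zeta_k-H_i).$$

Summing, and applying Kronecker's lemma to (10), we find

$$k(H_{i,k+1}-H_i)=O(1)+\sum_{j\le k}(\zeta_j-H_i)=o(k^{1-\nu}).\qquad■$$

*Corollary 1:* Under H1–H5, $\|A_{j,k}-A_j\|$ and $\|B_{i,k}-B_i\|$ are $o(k^{-\nu})$ a.s. for $1\le j\le p$, $1\le i\le q$, and $\nu\in(0,1/2)$.

Indeed, by Lemma 1, (6) defines a smooth function of $H_1,\dots,H_{q+np}$ near their true values.

## V. Consistency for the Nonlinearity

We first show that the estimated kernel may be replaced by the true one. The error recursion in the proof is the one used in [4, Lemma 8].

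*Lemma 5:* Under H1–H5 and (8),

$$\sum_k\frac1k|\hat w_k-w_k|\,(1+\|z_k\|)<\infty\quad\text{a.s.}$$

*Proof:* Choose $\delta>0$ with $(n+1)a+2\delta<1/2$, and let $\nu=(n+1)a+\delta$. Since $\det(I-zC)=\det A(z)$, the spectral radius of $C$ is less than $1$. The centered Gaussian vectors $(x_k,u_k)$ therefore have bounded covariances. Thus $\sum_k(k^{-\delta}\|(x_k,u_k)\|)^{2/\delta}$ has finite mean, and $\|(x_k,u_k)\|=o(k^\delta)$ a.s. By Corollary 1 with exponent $\nu+\delta$, the error $e_k=\hat x_k-x_k$ satisfies

$$e_{k+1}-C_{k+1}e_k=(C_{k+1}-C)x_k+(D_{k+1}-D)u_k=o(k^{-\nu})\quad\text{a.s.}$$

Take a norm $\|\cdot\|_*$ in which $C$ is a strict contraction. Since $C_k\to C$, there is $\kappa<1$ such that eventually $\|e_{k+1}\|_*\le\kappa\|e_k\|_*+k^{-\nu}$. Hence $e_k=O(k^{-\nu})$. As $\varphi$ is Lipschitz,

$$|\hat w_k-w_k|\le Kb_k^{-n-1}\|e_k\|=O(k^{-\delta})\quad\text{a.s.}$$

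Finally, $\sum_kk^{-1-\delta}(1+\|z_k\|)$ has finite mean and so is finite a.s. ■

Define the Gaussian local means

$$f_h(y)=\int\varphi(t)f(y+ht)\,dt,\qquad 0<h\le1.$$

By H3, they are bounded in $h$ for fixed $y$.

*Theorem 2:* Assume H1–H5 and (8), and let $y\in\mathbb R^n$. If $f_h(y)\to\ell$ as $h\to0$, then $\mu_k(y)\to\ell$ a.s. In particular,

$$\mu_k(y)\xrightarrow[k\to\infty]{}f(y)\quad\text{a.s.}$$

at every Lebesgue point of $f$, hence at every continuity point and at almost every $y$.

*Proof:* Let $\theta_k=f_{b_k}(y)$. For large $k$, the densities $\varphi_{\Sigma_k}$ have a common Lipschitz constant. By H3,

$$Ew_kf(v_k)=\int\varphi(t)f(y+b_kt)\varphi_{\Sigma_k}(y+b_kt)\,dt=\varphi_{\Sigma_k}(y)\theta_k+O(b_k). \tag{11}$$

Likewise, $Ew_k=\varphi_{\Sigma_k}(y)+O(b_k)$. Since $Ew_k\varepsilon_k=0$, it follows that

$$Ew_k\to\varphi_\Sigma(y)>0,\qquad Ew_k(z_k-\theta_k)=O(k^{-a}). \tag{12}$$

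The sequence $c_k=k^{na-1}$ is square summable by (8). Apply Lemma 2 with these $c_k$ and $\xi_k=v_k$, taking for $g_k(x,e)$ first $\varphi((x-y)/b_k)$ and then $\varphi((x-y)/b_k)(f(x)+e-\theta_k)$. Together with the second part of (12), this shows that

$$\sum_k\frac{w_k-Ew_k}{k}\qquad\text{and}\qquad\sum_k\frac{w_k}{k}(z_k-\theta_k)$$

converge a.s. By Lemma 5, with $\gamma_k=\hat w_k/k$,

$$\sum_k\Big(\gamma_k-\frac{Ew_k}{k}\Big)\quad\text{and}\quad\sum_k\gamma_k(z_k-\theta_k)\quad\text{converge a.s.} \tag{13}$$

The first series and (12) give $\sum_k\gamma_k=\infty$. Also $0\le\gamma_k\le k^{na-1}\le1$. Lemma 4 now yields $\mu_k(y)\to\ell$.

It remains to recall why $f_h(y)\to f(y)$ at a Lebesgue point, that is, when $h^{-n}\int_{\|x\|\le h}\|f(y+x)-f(y)\|\,dx\to0$. In $\int\varphi(t)\|f(y+ht)-f(y)\|\,dt$, the part over $\|t\|\le R$ then tends to zero for each $R$. By H3, the rest tends to zero as $R\to\infty$, uniformly in $h\le1$. ■

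## VI. An Example and a Converse

Let $n=m=1$ and $v_k=\frac12v_{k-1}+u_{k-1}$, with input and noise as in H1 and H4. Let $f(x)=x$ for $x\ne1$, and $f(1)=0$. Then H1–H5 hold with $Q=\Sigma$, and $f_h(1)=1$ for all $h$. Theorem 2 gives $\mu_k(1)\to1\ne f(1)$ a.s. So H1–H5 do not imply consistency at every point. In fact, the condition in Theorem 2 cannot be weakened.

*Proposition 1:* Assume H1–H5 and (8), and let $y,\ell\in\mathbb R^n$. If $\mu_k(y)\to\ell$ with positive probability, then $f_h(y)\to\ell$ as $h\to0$.

*Proof:* Differentiating $f_h(y)=h^{-n}\int\varphi((x-y)/h)f(x)\,dx$ gives

$$h\,\partial_hf_h(y)=\int(\|t\|^2-n)\varphi(t)f(y+ht)\,dt,$$

which is bounded for $h\le1$. Thus

$$\|f_h(y)-f_{h'}(y)\|\le K|\log(h/h')|,\qquad 0<h,h'\le1. \tag{14}$$

The derivation of (12) and (13) used only the boundedness of $\theta_k=f_{b_k}(y)$. Fix a sample path on which (13) holds and $\mu_k(y)\to\ell$. By Lemma 4 the truncations stop, so $\sum_k\gamma_k(z_k-\mu_k(y))$ eventually telescopes and therefore converges. By (13), $\sum_k\gamma_k(\theta_k-\mu_k(y))$ converges too.

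Fix $\delta>0$ and consider the block $N\le k\le(1+\delta)N$. By (12) and (13), the sum of the $\gamma_k$ over this block tends to $\varphi_\Sigma(y)\log(1+\delta)>0$. Hence the $\gamma_k$-weighted average of $\theta_k$ over the block tends to $\ell$. By (14), this average is within $K\delta$ of $\theta_N$. As $\delta$ is arbitrary, $\theta_N\to\ell$. Since $b_{N+1}/b_N\to1$, (14) gives $f_h(y)\to\ell$. ■

*Remark 2:* By (11) and (14), the condition $f_h(y)\to f(y)$ is equivalent to $Ew_kf(v_k)\to\varphi_\Sigma(y)f(y)$. The latter is the second limit in [4, eq. (29)], where it is stated without restriction on $y$. That is the place where the original proof needs the condition.

## VII. Conclusion

Under H1–H5, the convergence theory of the algorithms in [4] reduces to one lemma on functions of Gaussian moving averages and one deterministic lemma on truncated averaging. The linear part is estimated at every rate $o(k^{-\nu})$ with $\nu<1/2$. Under (8), and for any diverging truncation radii, $f(y)$ is estimated consistently exactly when it is the limit of its Gaussian local means. Since Lemma 2 allows singular covariances and Lemma 4 involves no probability, the same approach may be useful for other block-oriented systems.

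## Appendix

*Proof of Lemma 1:* As in [4], we turn a left null vector of $\Gamma$ into a polynomial relation. We then exclude that relation directly, in place of appealing to [6].

Suppose that $[x_1,\dots,x_p]\Gamma=0$ for row vectors $x_j$ of length $n$, and put $x(z)=\sum_{j=1}^px_jz^{j-1}$. The hypothesis says that the coefficients of $z^q,\dots,z^{q+np-1}$ in $x(z)H(z)$ vanish. So $xH-c=O(z^{q+np})$ at $z=0$ for a row polynomial $c$ of degree less than $q$. On the other hand,

$$(\det A)(xH-c)=x\,(\operatorname{adj}A)B-(\det A)\,c$$

is a polynomial of degree less than $q+np$. It must vanish, so $xH=c$.

Left coprimeness is equivalent to the Bézout identity $AV+BW=I$ for some polynomial matrices $V$ and $W$ [13, Sec. 6.3]. Hence $r=xA^{-1}=xV+cW$ is a row polynomial, with $rA=x$ and $rB=c$. Suppose that $r\ne0$, with leading term $r_tz^t$. Since $\deg x<p$ and $\deg c<q$, the coefficients of $z^{t+p}$ in $rA$ and of $z^{t+q}$ in $rB$ vanish. Thus $r_t[A_p,B_q]=0$, contrary to H2. Therefore $r=0$ and $x=0$. ■
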